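# Ordered to Overfit: The Population Risk of SGD under Data-Dependent Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case excess population risk of multi-epoch stochastic gradient descent (SGD) on smooth Lipschitz convex losses when the order of the examples may depend arbitrarily on the data. This model includes curricula that reorder each epoch, gradient balancing, and reordering attacks. With $n$ examples, $K$ epochs and the best constant step-size, the dimension-free rate is
$$\widetilde\Theta\big(K^{-2/3}+(nK)^{-1/4}+n^{-1/2}\big).$$
The first and last terms are the known optimization and statistical rates. The middle term is new and measures overfitting caused by the order alone. In particular, about $n$ epochs are necessary and sufficient to guarantee the statistical rate for every order. The lower bound uses one permutation, repeated in every epoch, in dimension $O(n^2)$.

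**Keywords:** Example Ordering, Excess Risk, Stochastic Convex Optimization, Metric Entropy

## 1 Introduction

Training usually proceeds in epochs, each of which visits every example once. If the order is chosen without looking at the data, SGD on smooth convex losses is stable and its generalization error is well understood [4, 15]. Many ordering rules do look at the data. Curricula sort examples by difficulty [2], and gradient balancing builds each permutation from earlier gradients [10, 12]. Shumailov et al. [19] showed experimentally that an attacker who only reorders clean examples can damage the trained model.

The *training* error under an arbitrary order is known to be $O(K^{-2/3})$ after $K$ epochs [11, 14]. To our knowledge, the corresponding question for the *population* risk has remained open. Can reordering alone make SGD overfit a smooth convex problem, and by how much? We answer this question up to logarithmic factors. Table 1 displays the resulting rates.

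- We bound the excess risk for every ordering rule, with no dependence on the dimension (Theorem 8). Data dependence adds one term to the bound for data-independent orders.
- We show that every term is necessary (Theorem 9). For the new term, the order writes a short hash of the sample into the iterate. A convex loss then uses this hash to move the iterate in a direction that only unseen examples penalize.
- We optimize over all constant step-sizes and obtain three regimes (Corollary 12). Between about $n^{3/5}$ and $n$ epochs, overfitting determines the rate.

| Epochs | Known training error bound | Worst-case excess risk (this work) | Best value of $\eta nK$, up to logarithms |
|---|---|---|---|
| $K\le n^{3/5}$ | $O(K^{-2/3})$ | $\widetilde\Theta(K^{-2/3})$ | $K^{2/3}$ |
| $n^{3/5}\le K\le n$ | $O(K^{-2/3})$ | $\widetilde\Theta((nK)^{-1/4})$ | $(nK)^{1/4}$ |
| $K\ge n$ | $O(K^{-2/3})$ | $\Theta(n^{-1/2})$ | $n^{1/2}$ |

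*Table 1: Rates under arbitrary data-dependent orders, with unit Lipschitz constant, smoothness constant and initial distance. The step-size $\eta$ is tuned separately for training error and for excess risk. The last column refers to excess risk.*

### 1.1 Comparison with Prior Works

#### 1.1.1 Training Error Does Not Control Population Risk

The convergence analyses in [10, 11, 12, 14] treat the sample as a fixed finite sum. In high dimension, a bounded empirical minimizer of a convex problem can have constant excess risk [18], even for smooth losses [3]. These analyses therefore give no dimension-free test guarantee. The same obstacle applies to bounds for adaptive selection that rely on uniform convergence over the model class [5].

#### 1.1.2 Limits of Stability Arguments

Hardt et al. [4] proved that SGD is stable on smooth convex losses. Nikolakakis et al. [15] extended the resulting bound to every data-independent batch schedule by averaging over the replaced index. Both proofs compare two runs that use the same indices. When the order depends on the data, replacing one example may change the whole permutation. PAC-Bayesian bounds [9, 25] permit adaptive sampling, but pay for its divergence from a prior. For a deterministic order and a uniform prior, that divergence is at least $\log n!$.

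We leave out a *block* of examples and bound the metric entropy of all iterates reachable through any choice of the block and any order. A block of size one corresponds to stability. A block of size $n$ corresponds to uniform convergence over the reachable set. The sharp bound comes from an intermediate size.

#### 1.1.3 Lower Bounds

Gradient methods can overfit non-smooth convex losses under data-independent schedules [1, 8, 22]. Related constructions encode the sample in the iterate [6, 8], and penalizing directions that the sample misses goes back to [3, 18]. We use both ideas. For smooth losses they cannot suffice, because stability rules out this kind of overfitting for every fixed order.

Lower bounds of the form $1/(\eta T)+\eta T/n$ for $T$ steps on smooth losses appear in [24]. Optimization lower bounds for a badly sorted sample appear in [17]. We include short proofs of the versions we need and claim no novelty for those terms.

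### 1.2 Preliminaries

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be i.i.d. from a distribution $\mathcal D$. Define
$$F(w)=\mathbb E_{z\sim\mathcal D}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i).$$
The symbols $\lesssim$, $\gtrsim$ and $C$ hide universal constants only. Logarithms are natural, and norms without a subscript are Euclidean.

**Definition 1 (Problem Class).** The class $\mathcal C(L,\beta,D)$ consists of all pairs $(f,\mathcal D)$, in any finite dimension, with the following properties. Every $f(\cdot;z)$ is convex, $L$-Lipschitz and $\beta$-smooth, and $F$ is finite and has a minimizer $w^*$ with $\|w^*\|\le D$. We write $\operatorname{ex}(w)=F(w)-F(w^*)$.

### 1.3 SGD with Data-Dependent Orders

> **Algorithm 1: SGD with an ordering rule $\mathcal R$**
>
> **Input:** sample $S$, step-size $\eta$, number of epochs $K$.
> 1. Set $w_0=0$. Obtain permutations $\pi_1,\dots,\pi_K$ of $[n]$ from $\mathcal R$.
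> 2. For $k=1,\dots,K$, start at $w=w_{k-1}$, apply $w\leftarrow w-\eta\nabla f(w;z_{\pi_k(i)})$ for $i=1,\dots,n$, and call the result $w_k$.
> 3. Return $\bar w=\frac1K\sum_{k=1}^K w_k$.

**Definition 2 (Worst-Case Risk).** An ordering rule is any measurable map from the sample and an independent random seed to $K$ permutations. It may depend on $(f,\mathcal D)$. Define
$$\mathcal E(\eta,K,n)=\sup_{(f,\mathcal D)\in\mathcal C(L,\beta,D)}\ \sup_{\mathcal R}\ \mathbb E\operatorname{ex}(\bar w).$$

Rules that choose the next example from the current iterate or from past gradients are included. Our bounds use the quantities
$$h=\eta n,\qquad \tau=\eta nK,\qquad \Gamma=\frac{D^2}{\tau}+\beta L^2h^2+\frac{L^2\tau}{n},\qquad \Xi=\frac{\beta^2L^2\tau^3}{K\max\{K,n\}}.$$

**Normalization.** Replacing $f(w;z)$ by $(\beta/L^2)f(Lw/\beta;z)$ makes both loss constants equal to one. The step-size becomes $\beta\eta$, the radius becomes $\beta D/L$, and risks are multiplied by $\beta/L^2$. All lemmas, propositions and proofs therefore take $L=\beta=1$.

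## 2 Properties That Hold for Every Order

Throughout this section $h\le1/4$. We use standard inequalities for smooth convex functions [13]. Each gradient step is nonexpansive, so the map $\Psi$ that performs one epoch in a given order is nonexpansive. It has the form
$$\Psi(v)=v-\eta\sum_{i}\nabla f(v+p_i;z_i),\qquad p_i=-\eta\sum_{j\text{ before }i}\nabla f(v+p_j;z_j). \tag{1}$$
In particular, $\|p_i\|\le h$ and $\|\Psi(v)-v-p_i\|\le h$.

Define
$$B(w;z)=f(w;z)-f(w^*;z)-\langle\nabla f(w^*;z),w-w^*\rangle,$$
and let $B_S$ be its sample average. Then $\mathbb E_zB(w;z)=\operatorname{ex}(w)$. Since $B$ is nonnegative and $1$-smooth, $\|\nabla B\|^2\le2B$. Thus $\sqrt B$ is $2^{-1/2}$-Lipschitz in $w$, and
$$B(w;z)\le2B(w';z)+\|w-w'\|^2. \tag{2}$$

**Lemma 3 (Training Error).** For every ordering rule,
$$\frac1K\sum_{k=1}^K\mathbb EB_S(w_k)\le6\Gamma,\qquad \frac1K\sum_{k=1}^K\mathbb E[F_S(w_k)-F_S(w^*)]\lesssim\Gamma.$$

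**Proof of Lemma 3.** Consider epoch $k+1$. Put $e=w_k-w^*$, $g_i=\nabla B(w_k+p_i;z_i)$ and $\bar g=\nabla F_S(w^*)$. Then $w_{k+1}-w^*=e-\eta\sum_i g_i-h\bar g$. Smoothness and convexity give
$$\langle g_i,e+p_i\rangle\ge B(w_k+p_i;z_i)+\tfrac12\|g_i\|^2.$$
Expanding the square, and then using (2), we get
$$\begin{aligned}\Big\|e-\eta\sum_i g_i\Big\|^2&\le\|e\|^2-2\eta\sum_iB(w_k+p_i;z_i)+\eta\sum_i\big(2h\|g_i\|-(1-h)\|g_i\|^2\big)\\&\le\|e\|^2-hB_S(w_{k+1})+3h^3.\end{aligned}$$
Define $V_k\ge0$ by
$$V_k^2=\|w_k-w^*\|^2+h\sum_{l=1}^kB_S(w_l)+3h^3(K-k).$$
The triangle inequality yields $V_{k+1}\le V_k+h\|\bar g\|$. Since $\mathbb E\|\bar g\|^2\le1/n$,
$$\mathbb EV_k^2\le2D^2+6h^2\tau+2\tau^2/n\le6\tau\Gamma.$$
Taking $k=K$ proves the first claim. The second follows from
$$F_S(w_k)-F_S(w^*)\le B_S(w_k)+\|\bar g\|V_k\le B_S(w_k)+\tfrac\tau2\|\bar g\|^2+\tfrac1{2\tau}V_k^2.\qquad\square$$

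Next, let $u_0=0$ and $u_{k+1}=u_k-h\nabla F_S(u_k)$ be full-batch gradient descent. The average of $F_S(u_k)-F_S(w^*)$ over $k=1,\dots,K$ is at most $D^2/(2\tau)$, by the standard analysis. For convex $1$-Lipschitz $1$-smooth losses, any data-independent batch schedule with steps $\eta_t<2$ has expected generalization gap at most $\frac2n\sum_t\eta_t$ at its final iterate [4, 15]. Hence
$$\frac1K\sum_{k=1}^K\mathbb E\operatorname{ex}(u_k)\le\frac{D^2}{2\tau}+\frac{2\tau}n\le2\Gamma. \tag{3}$$

**Lemma 4 (Distance to Gradient Descent).** For every sample and all orders, $\|w_k-u_k\|^2\le h^3k$.

**Proof of Lemma 4.** Put $e=w_k-u_k$ and $g_i=\nabla f(w_k+p_i;z_i)-\nabla f(u_k;z_i)$. Co-coercivity gives $\langle g_i,e+p_i\rangle\ge\|g_i\|^2$. Therefore
$$\|w_{k+1}-u_{k+1}\|^2\le\|e\|^2+\eta\sum_i\big(2h\|g_i\|-(2-h)\|g_i\|^2\big)\le\|e\|^2+h^3.\qquad\square$$

### 2.1 Entropy of the Reachable Set

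Lemma 4 limits how far the order can move the iterate. For $K<n$, we also need to limit how many well-separated points it can reach. For a finite set $T$, write $\omega(T)=\mathbb E\max_{t\in T}\langle g,t\rangle$, where $g$ is a standard Gaussian vector.

**Lemma 5 (Random Rounding).** Let $T\subset\mathbb R^d$ be finite with $0\in T$, and let $W,\lambda>0$ with $\omega(T)\le W$. There is a discrete random vector $\xi$ such that, for all $a\in\mathbb R^d$ and $t\in T$,
$$\mathbb E\exp\big(-\lambda^2\|a+t-\xi\|^2\big)\ge\exp\big(-\lambda^2\|a\|^2-C\lambda W\big).$$

The proof is in Appendix A.1. The coefficient $\lambda^2$ is the same on both sides, so the inequality can be iterated over many epochs.

Fix a block $J\subset[n]$ of size $m=\lceil hn\rceil$, and take two further examples $z_i',z_i''$ for each $i\in J$. Call an epoch *admissible* if it processes, in any order, all $z_i$ with $i\notin J$ and one of $z_i,z_i'$ for each $i\in J$. Let $\mathcal W_k$ be the finite set of points reachable from $0$ by $k$ admissible epochs.

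Let $S''$ be $S$ with $z_i$ replaced by $z_i''$ for all $i\in J$. Define
$$\Phi(v)=v-h\nabla F_{S''}(v),\qquad\tilde u_k=\Phi^k(0),\qquad R=m\eta K.$$

**Lemma 6 (Leave-a-Block-Out Entropy).** For all choices of the examples and all $k\le K$, the set $\mathcal W_k$ lies within distance $3R$ of $\tilde u_k$. For $0<r\le3R$, it can be covered by $\exp(CR^2/r^2)$ balls of radius $2r$.

**Proof of Lemma 6.** Fix a point $v$. Let $T(v)$ consist of $0$ and all vectors $\Psi(v)-\Phi(v)$ with $\Psi$ admissible. If $\hat z_i$ denotes the example chosen at index $i$, then
$$\Psi(v)-\Phi(v)=\eta\sum_{i=1}^n\big[\nabla f(v;\hat z_i)-\nabla f(v+p_i;\hat z_i)\big]+\eta\sum_{i\in J}\big[\nabla f(v;z_i'')-\nabla f(v;\hat z_i)\big]. \tag{4}$$
The second sum has exactly $m$ terms, whatever the order. The norm of (4) is at most $h^2+2m\eta\le3m\eta$. Nonexpansiveness of $\Psi$ and induction give the first claim.

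We now bound $\omega(T(v))$. Let $P$ be the finite set of all displacements $p_i$ that occur in admissible epochs started at $v$. It contains $0$. For an example $z$, put
$$X_z=|\langle g,\nabla f(v;z)\rangle|,\qquad Y_z=\max_{p\in P}\langle g,\nabla f(v;z)-\nabla f(v+p;z)\rangle.$$
Both variables are nonnegative, and $\mathbb EX_z\le1$. Since the gradient is $1$-Lipschitz, the Sudakov–Fernique inequality gives $\mathbb EY_z\le\omega(P)$.

By (1), every $p\in P$ satisfies $\langle g,p\rangle\le\eta\sum_z(X_z+Y_z)$, where the sum runs over the $n+m\le2n$ available examples. Thus $\omega(P)\le2h(1+\omega(P))$, which implies $\omega(P)\le4h$. The same reasoning applied to (4) gives
$$\omega(T(v))\le2h\,\omega(P)+3m\eta\le11m\eta.$$

Fix $\lambda>0$. Define a Markov chain by $v_0=0$ and $v_{l+1}=\Phi(v_l)+\xi_l$, where, given $v_l$, the vector $\xi_l$ is supplied by Lemma 5 for $T(v_l)$ and $W=11m\eta$. For any point $w$ and any admissible $\Psi$,
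$$\Psi(w)-v_{l+1}=[\Psi(w)-\Psi(v_l)]+[\Psi(v_l)-\Phi(v_l)]-\xi_l.$$
The first bracket has norm at most $\|w-v_l\|$, and the second belongs to $T(v_l)$. By induction, there is a universal $C_1\ge2$ such that
$$\mathbb E\exp\big(-\lambda^2\|w-v_k\|^2\big)\ge e^{-C_1\lambda R}\qquad\text{for every }w\in\mathcal W_k.$$

Choose $\lambda=2C_1R/r^2$ and set $x=C_1\lambda R$. Then $x\ge\log2$ and $\lambda^2r^2=2x$, so
$$\mathbb P(\|w-v_k\|\le r)\ge e^{-x}-e^{-2x}\ge e^{-2x}.$$
The law of $v_k$ does not depend on $w$. Hence a subset of $\mathcal W_k$ with pairwise distances greater than $2r$ has at most $e^{2x}$ points. A maximal such subset gives the cover. $\square$

## 3 Upper Bound

We turn the entropy estimate into a risk bound with a chaining inequality. It is a variant of the arguments behind optimistic rates [20] and offset Rademacher complexity [7]. The proof is in Appendix A.2.

**Lemma 7 (Offset Chaining).** Let $A\subset[-\rho,\rho]^m$ be finite and contain $0$. Suppose that, for each $0<r\le\rho$, it has a partition into at most $\exp(\rho^2/r^2)$ sets of $\ell_\infty$-diameter at most $r$. For independent uniform signs $\epsilon_i$,
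$$\mathbb E\max_{a\in A}\sum_{i=1}^m(2\epsilon_i-1)a_i^2\lesssim\rho^2\log^2(em).$$

**Theorem 8 (Excess Risk Upper Bound: Arbitrary Orders).** If $\eta\le1/(4\beta n)$, then
$$\mathcal E(\eta,K,n)\lesssim\Gamma+\Xi\log^2n.$$
For $K\ge n$, the factor $\log^2n$ can be omitted.

**Proof of Theorem 8.** By convexity, it suffices to bound the average of $\mathbb E\operatorname{ex}(w_k)$. If $K\ge n$, then $h^3K=\Xi$. In this case (2) and Lemma 4 give $\operatorname{ex}(w_k)\le2\operatorname{ex}(u_k)+\Xi$, and (3) finishes the proof.

Suppose that $K<n$. Fix $k$ and $J$, and draw all $z_i',z_i''$ from $\mathcal D$, independently of each other, of $S$ and of the seed. Define
$$\varphi_w(z)=\sqrt{B(w;z)}-\sqrt{B(\tilde u_k;z)}.$$
Neither $\mathcal W_k$ nor $\tilde u_k$ changes when $z_i$ and $z_i'$ are exchanged. Exchanging each pair at random gives
$$\begin{aligned}&\mathbb E\max_{w\in\mathcal W_k}\sum_{i\in J}\big[\varphi_w(z_i')^2-3\varphi_w(z_i)^2\big]\\&\qquad=\mathbb E\max_{w\in\mathcal W_k}\sum_{i\in J}\big[(2\epsilon_i-1)\varphi_w(z_i')^2+(-2\epsilon_i-1)\varphi_w(z_i)^2\big]\lesssim R^2\log^2(em).\end{aligned} \tag{5}$$
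For the last step, condition on all examples and bound the two sums separately. The map $w\mapsto(\varphi_w(z_i))_{i\in J}$ is $1$-Lipschitz into $\ell_\infty$ and vanishes at $\tilde u_k$. By Lemma 6, the image of $\mathcal W_k$, together with $0$, satisfies the hypothesis of Lemma 7 with $\rho=CR$. The same holds with $z_i'$ in place of $z_i$.

For every $w$ and $z$,
$$B(w;z)\le2B(\tilde u_k;z)+2\varphi_w(z)^2,\qquad\varphi_w(z)^2\le B(w;z)+B(\tilde u_k;z).$$
The actual iterate $w_k$ belongs to $\mathcal W_k$ and is independent of the $z_i'$. The point $\tilde u_k$ has the law of $u_k$ and is independent of $z_i,z_i'$ for $i\in J$. Apply the first inequality at $z_i'$, then (5), and then the second inequality at $z_i$. This gives
$$\mathbb E\operatorname{ex}(w_k)\le\frac6m\sum_{i\in J}\mathbb EB(w_k;z_i)+8\,\mathbb E\operatorname{ex}(u_k)+\frac{CR^2\log^2(em)}m.$$

Average over all blocks of size $m$. Every index lies in the same fraction of blocks, so the first term becomes $6\mathbb EB_S(w_k)$. Averaging over $k$ and using Lemma 3 and (3), we obtain
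$$\mathbb E\operatorname{ex}(\bar w)\lesssim\Gamma+m(\tau/n)^2\log^2(em).$$
If $m=1$, the last term is at most $\tau/n$, because $\tau/n\le h\le1$. Otherwise $m\le2hn$, and $hn(\tau/n)^2=\Xi$. $\square$

The proof uses only (1) and nonexpansiveness of the epoch map. It therefore also applies when the rule splits each epoch into arbitrary mini-batches, with each example's gradient receiving weight $\eta$.

## 4 Lower Bound

**Theorem 9 (Excess Risk Lower Bound: Arbitrary Orders).** If $\eta\le1/(4\beta n)$ and $\beta\tau\ge1$, then
$$\mathcal E(\eta,K,n)\gtrsim\min\Big\{\frac{D^2}\tau,LD\Big\}+\beta L^2h^2+\frac{L^2\tau}n+\min\Big\{\frac{\Xi}{\log^2n},\frac{L^2}\beta\Big\}.$$
This holds in dimension $O(n^2)$, with rules that use the same permutation in every epoch.

Thus Theorems 8 and 9 match term by term, up to logarithms, whenever $D^2/\tau\le LD$ and $\Xi\le L^2/\beta$. The first three terms come from one-dimensional problems, treated in Appendix B.1.

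**Lemma 10 (One-Dimensional Instances).** For every $\eta>0$ and every $\kappa\ge\max\{1,h\}$,
$$\mathcal E\gtrsim\min\Big\{D,D^2,\frac{D^2}\tau\Big\},\qquad\mathcal E\gtrsim\Big(\frac{h^2}\kappa+\frac\kappa n\Big)\min\Big\{1,\frac\tau\kappa\Big\}^2.$$

For the last term, define $\Lambda=hn\min\{1,n/K\}$, so that $\Xi=(\eta K)^2\Lambda$.

**Proposition 11 (Overfitting by Reordering).** Let $\varepsilon=10^{-10}$ and let $C_0$ be a sufficiently large universal constant. Suppose that
$$h\le\varepsilon,\qquad\Xi\ge C_0h^2,\qquad\Lambda\ge C_0\log^2n.$$
There is a convex, $5$-Lipschitz, $5$-smooth problem in dimension $O(n^2)$ with $w^*=0$, and a rule that repeats one permutation, for which
$$\mathbb E\operatorname{ex}(\bar w)\gtrsim\min\{1,\Xi/\log^2n\}.$$

The proof is in Appendix B.2, and its idea is as follows. Linear terms record the sample in the iterate, but the records of neighboring samples are only about $\eta K$ apart. The order appends about $\Lambda/\log n$ check bits. The records then form an error-correcting code with minimum distance about $\eta K\sqrt\Lambda/\log n$. A convex potential decodes the record and moves the iterate by a comparable distance, in a direction specific to the sample. Only unseen examples penalize this movement.

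**Proof of Theorem 9.** It suffices to obtain each term separately. Lemma 10 gives the first three, using $\kappa=1$ and $\kappa=\tau$ in its second bound.

For the fourth, apply Proposition 11 with step-size $\varepsilon\eta$. Multiplying the resulting loss by $\varepsilon$ puts it in our class and gives the same trajectory with step-size $\eta$. This changes $h$, $\Lambda$, $\Xi$ and the risk by universal factors only. The first hypothesis of the proposition holds. If the second fails, then $\Xi\lesssim h^2$. If the third fails, then
$$\min\{1,\Xi/\log^2n\}\lesssim\min\{1,(\tau/n)^2\}\le\tau/n.$$
In either case the fourth term is dominated by one already obtained. $\square$

## 5 The Best Constant Step-Size

**Corollary 12 (Three Regimes).** Let $L=\beta=D=1$. For all $n\ge2$ and $K\ge1$,
$$K^{-2/3}+\frac{(nK)^{-1/4}}{\sqrt{\log n}}+n^{-1/2}\ \lesssim\ \inf_{\eta>0}\mathcal E(\eta,K,n)\ \lesssim\ K^{-2/3}+(nK)^{-1/4}\sqrt{\log n}+n^{-1/2}.$$
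For $K\ge n$, the infimum is $\Theta(n^{-1/2})$.

**Proof of Corollary 12.** For the upper bound, choose
$$\tau=\tfrac14\min\big\{K^{2/3},\ (nK/\log^2n)^{1/4},\ \sqrt n\big\}.$$
Then $h=\tau/K\le1/4$, and every term in Theorem 8 is $O(1/\tau)$. For $K\ge n$, choose $\tau=\sqrt n/4$ and use the bound without the logarithm.

For the lower bound, Lemma 10 gives $\mathcal E\gtrsim1$ if $\tau<1$. It gives the same conclusion if $h>1/4$, by taking $\kappa=\max\{1,h\}$. In all other cases, Theorem 9 gives
$$\mathcal E\gtrsim\frac1\tau+\frac{\tau^2}{K^2}+\frac\tau n+\min\Big\{1,\frac{\tau^3}{K\max\{K,n\}\log^2n}\Big\}.$$
Balancing $1/\tau$ against each other term gives $K^{-2/3}$, $n^{-1/2}$ and, for $K\le n$, $(nK\log^2n)^{-1/4}$. For $K>n$, we have $(nK)^{-1/4}\le n^{-1/2}$. $\square$

**Remark 13 (Tuning for Training Error).** Let $L=\beta=D=1$. The step-size $\eta=K^{-1/3}/(4n)$ balances the two optimization terms. Run $K=n$ epochs with this choice. By Lemma 3 and the stability bound quoted before (3), every data-independent order has excess risk $O(n^{-1/3})$. By Theorem 9, a data-dependent order can have excess risk $\Omega(1/\log^2n)$. Lemma 3 still bounds the training error of that order by $O(n^{-1/3})$, so its additional risk is generalization error.

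## 6 Conclusion

We characterized the excess risk of constant-step, epoch-averaged SGD under arbitrary data-dependent orders, up to logarithmic factors. Reordering alone can cause overfitting on smooth convex losses. Guaranteeing the rate $n^{-1/2}$ requires $\Omega(n/\log^2n)$ epochs, and $n$ epochs suffice.

The upper bound applies to practical rules such as gradient balancing. The lower bound concerns the worst rule and does not show that any particular practical rule overfits. The exact logarithmic factors, varying step-sizes, and a matching upper bound for the last iterate remain open.

## Appendix A: Tools for the Upper Bound

### A.1 Proof of Lemma 5 (Random Rounding)

We use Talagrand's convex hull theorem [21] in the following form. If $T\subset\mathbb R^d$ is finite and contains $0$, there are vectors $t_1,t_2,\dots\in\mathbb R^d$ with
$$\|t_j\|^2\le C\omega(T)^2/\ell_j,\qquad\ell_j=1+\log j,$$
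such that every $t\in T$ equals $\sum_j\alpha_jt_j$ for some $\alpha_j\ge0$ with $\sum_j\alpha_j\le1$. We apply a Poisson version of Maurey's sampling argument [16] to this representation.

Put $b=\lambda W$. Under a law $\mathbb P$, let $N_j$ be independent Poisson variables with means $b/j^2$, and define
$$\xi=\frac1b\sum_jN_j\ell_jt_j.$$
Almost surely only finitely many $N_j$ are nonzero, so $\xi$ is discrete.

Fix $t=\sum_j\alpha_jt_j\in T$. Under a second law $\mathbb Q$, let the $N_j$ be independent Poisson variables with means $\nu_j=b\alpha_j/\ell_j\le b$. Then
$$\mathbb E_{\mathbb Q}\xi=t,\qquad\mathbb E_{\mathbb Q}\|\xi-t\|^2=\frac1b\sum_j\alpha_j\ell_j\|t_j\|^2\le\frac{CW^2}b,$$
and
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_j\Big(\nu_j\log\frac{\nu_jj^2}b-\nu_j+\frac b{j^2}\Big)\le2\sum_j\nu_j\log j+2b\le4b.$$
A change of measure and Jensen's inequality give
$$\log\mathbb E_{\mathbb P}e^{-\lambda^2\|a+t-\xi\|^2}\ge-\lambda^2\mathbb E_{\mathbb Q}\|a+t-\xi\|^2-4b\ge-\lambda^2\|a\|^2-(C+4)\lambda W.\qquad\square$$

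### A.2 Proof of Lemma 7 (Offset Chaining)

Let $r_l=2^{-l}\rho$ and $l_*=\lceil\log_2\sqrt m\rceil$. For each $l\ge1$, take a partition at scale $r_l$ and choose in each cell a point of smallest Euclidean norm. Write $a^l$ for the point chosen in the cell of $a$, and put $a^0=0$. For all $l\ge0$,
$$\|a-a^l\|_\infty\le r_l,\qquad\|a^l\|\le\|a\|.$$

Let $y^l$ have coordinates $(a_i^l)^2-(a_i^{l-1})^2$. Then $\|y^l\|\le6r_l\|a\|$. As $a$ varies, $y^l$ takes at most $\exp(2\cdot4^l)$ values. Let $Z_l$ be the maximum of $|\langle\epsilon,y^l\rangle|/\|y^l\|$ over the nonzero values, or zero if there are none. Hoeffding's inequality and a union bound give $\mathbb EZ_l^2\lesssim4^l$.

The remainder satisfies
$$\sum_i\big|a_i^2-(a_i^{l_*})^2\big|\le2r_{l_*}\sqrt m\,\|a\|\le2\rho\|a\|.$$
Therefore $\sum_i\epsilon_ia_i^2\le Z\|a\|$ for all $a\in A$, where $Z=2\rho+6\sum_{l=1}^{l_*}r_lZ_l$. It follows that
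$$\sum_i(2\epsilon_i-1)a_i^2\le2Z\|a\|-\|a\|^2\le Z^2.$$
Minkowski's inequality gives $\mathbb EZ^2\lesssim\rho^2(1+l_*)^2$. $\square$

## Appendix B: Lower Bound Constructions

Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. This function is convex, $1$-Lipschitz and $1$-smooth.

### B.1 Proof of Lemma 10 (One-Dimensional Instances)

For the first bound, put $G=\min\{1,D/(4\max\{1,\tau\})\}$. Take the deterministic loss with $f(D)=0$ and $f'(w)=-\min\{G,(D-w)_+\}$. It is minimized at $D$, and all iterates lie in $[0,D/4]$. Its slope is $-G$ on $[D/4,3D/4]$, so $\operatorname{ex}(\bar w)\ge GD/2$.

For the second bound, let $s$ be a uniform sign and take
$$f(w;s)=\tfrac12\big[\kappa H(w/\kappa)-sw\big].$$
The population minimizer is $0$. The variable $y=w/\kappa$ stays in $[-1,1]$ and follows $y\leftarrow\rho y+(1-\rho)s$, where $\rho=1-\eta/(2\kappa)$. Put $\theta=h/(2\kappa)\le1/2$.

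In every epoch, process the majority sign last. By symmetry, suppose that the counts satisfy $n_+\ge n_-$, and write $\bar s=(n_+-n_-)/n$. One epoch maps $y$ to $\rho^ny+b$, where
$$b=1-2\rho^{n_+}+\rho^n=(1-\rho^{n_+})^2+\rho^n(1-\rho^{n_+-n_-})\gtrsim\theta^2+\theta\bar s.$$
Since $\rho^n\ge1-\theta$, after $k$ epochs we have $y\gtrsim(\theta+\bar s)\min\{1,\theta k\}$. Hence the average satisfies $\bar y\gtrsim(\theta+\bar s)\min\{1,\theta K\}$. The excess risk is $\kappa\bar y^2/4$, and $\mathbb E\bar s^2=1/n$. $\square$

### B.2 Proof of Proposition 11 (Overfitting by Reordering)

We have $\Xi/h^2=\eta K\min\{K,n\}$ and $\Lambda\le hn\le n$. By choosing $C_0$ large, we may therefore assume that each of
$$n,\qquad K,\qquad\tau,\qquad\eta K^2,\qquad hn$$
exceeds any prescribed universal constant. Set
$$N=100n^2,\qquad M=\Big\lfloor\frac{\varepsilon\Lambda}{\log n}\Big\rfloor,\qquad d_0=\Big\lfloor\frac M{48\log n}\Big\rfloor,\qquad\gamma=\frac{400M}{hn},\qquad\mu=\frac1n\sqrt{\frac{d_0}{200}}.$$
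Then $d_0\gtrsim\Lambda/\log^2n$, $\gamma\le1$ and $M\log n\le\varepsilon hn\le\varepsilon^2n$.

**Step 1: The code.** Let $\Sigma$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $n$ nonzero entries. We assign check bits by coloring a graph, as in coding with side information [23].

The Gilbert–Varshamov bound gives at least $e^{M/8}$ words in $\{\pm1\}^M$ with pairwise Hamming distance at least $M/4$. A Hamming ball of radius $2d_0$ in $\Sigma$ has at most $(3N)^{2d_0}\le n^{6d_0}\le e^{M/8}$ points. Greedy coloring thus assigns a word $b(\sigma)$ to each $\sigma\in\Sigma$ so that distinct vectors within distance $2d_0$ receive different words. The vectors $c_\sigma=(\sigma,b(\sigma))$ have equal norms, and
$$\langle c_\sigma-c_{\sigma'},c_\sigma\rangle=\tfrac12\|c_\sigma-c_{\sigma'}\|^2\ge d_0\qquad(\sigma\ne\sigma'). \tag{6}$$
Every coordinate contributes a nonnegative amount to this inner product.

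Since $|\Sigma|\le(2N)^n$, there are also unit vectors $(e_\sigma)_{\sigma\in\Sigma}$ in dimension $d_1=O(n\log n)$ with $|\langle e_\sigma,e_{\sigma'}\rangle|\le1/20$ for $\sigma\ne\sigma'$. Normalized random sign vectors have this property with positive probability.

**Step 2: The loss.** The parameter is $w=(x,a,y,q)\in\mathbb R^N\times\mathbb R^M\times\mathbb R\times\mathbb R^{d_1}$. An example $z=(j,r,s,\chi)$ is uniform on $[N]\times[M]\times\{\pm1\}^2$.

Let $v_\sigma$ have $(x,a)$-component $c_\sigma/(2n)$, $y$-component $0$ and $q$-component $-\mu e_\sigma$. Its norm is at most $1$. Define
$$A_0(w)=\max\Big\{0,\ \max_{\sigma\in\Sigma}\langle v_\sigma,w\rangle-\frac{\eta K}{16}\Big\},\qquad A(w)=\min_{w'}\Big\{A_0(w')+\tfrac12\|w-w'\|^2\Big\}.$$
The Moreau envelope $A$ is nonnegative, convex, $1$-Lipschitz and $1$-smooth. Moreover, $\nabla A(w)=g$ if and only if $g\in\partial A_0(w-g)$.

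For $j\in[N]$, let $Q_j=\operatorname{conv}\big(\{0\}\cup\{\mu\tau e_\sigma:\sigma_j\ne0\}\big)$. The loss is
$$f(w;z)=-s(x_j+y)+H(y-\gamma\chi a_r)+A(w)+H(\operatorname{dist}(q,Q_j)). \tag{7}$$
The last term is the Moreau envelope of the distance to a convex set. Hence $f$ is convex, $5$-Lipschitz and $5$-smooth. Its first term has mean zero, and the others are nonnegative and vanish at $0$. Thus $w^*=0$ and
$$\operatorname{ex}(w)\ge\mathbb E_jH(\operatorname{dist}(q,Q_j)). \tag{8}$$

**Step 3: The order.** With probability at least $0.9$, the sample has the following three properties.

- The indices $j_i$ are distinct.
- $|\sum_is_i|\le10\sqrt n$.
- Each of the $4M$ values of $(r,s,\chi)$ occurs a number of times within $\frac32\sqrt{n\log n/M}$ of $n/(4M)$.

Indeed, the union bound, Chebyshev's inequality and Chernoff's inequality bound the three failure probabilities by $1/200$, $1/100$ and $8M/n^3$. On other samples use any fixed order; the excess risk is nonnegative.

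Fix a sample with these properties. Each value of $(r,s,\chi)$ occurs at least $n/(8M)$ times, each value of $r$ occurs at most $2n/M$ times, and
$$\Big|\sum_{i:r_i=r}\chi_i\Big|\le6\sqrt{n\log n/M}. \tag{9}$$
Define $\sigma\in\Sigma$ by $\sigma_{j_i}=s_i$, and put $b=b(\sigma)$. Call $\phi_i=\chi_ib_{r_i}$ the *alignment* of example $i$.

A *round of type $(\phi,s)$* consists of $M$ examples with alignment $\phi$ and sign $s$, one for each $r$. Let $k_0=\lfloor n/(8M)\rfloor$. The permutation starts with $k_0$ rounds of each of the types
$$(+,+),\qquad(+,-),\qquad(-,-),\qquad(-,+),$$
in this order and using distinct examples. The remaining examples follow with alternating signs $s$, and any surplus of one sign comes last.

Let $P_i$ be the sum of the signs $s$ that precede example $i$ in the permutation. Throughout the rounds, $\phi_iP_i\ge0$. In round $l=0,\dots,k_0-1$ of the first type, $P_i\ge lM$. For the remaining examples, $|P_i|\le10\sqrt n$. Consequently, for every $r$,
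$$\frac{n^2}{200M}\le\frac{Mk_0(k_0-1)}2-\frac{20n^{3/2}}M\le\sum_{i:r_i=r}\phi_iP_i\le\frac{2n^2}M. \tag{10}$$

**Step 4: The trajectory.** Put $\delta=1/2000$. We prove by induction on the steps that the following hold at every iterate.

1. $\gamma\|a\|_\infty\le\delta h$ and $|y|\le3h+10/\sqrt n$.
2. $q=te_\sigma$ for some $0\le t\le\mu\tau$.
3. $\nabla A(w)=\alpha v_\sigma$ for some $\alpha\in[0,1]$. During epoch $k+1$, we have $\alpha=0$ if $k\le K/10$ and $\alpha=1$ if $k\ge K/2$.

They hold at $w=0$. Assume that they hold at all earlier iterates, and consider an iterate in epoch $k+1$, where $0\le k<K$.

*The component $q$.* At earlier iterates, $q\in Q_{j_i}$ for every training example, so the last term of (7) had zero gradient. Each step therefore added $\eta\alpha\mu e_\sigma$ to $q$. This proves claim 2.

*The component $y$.* At each earlier step, the residual $\zeta=y-\gamma\chi a_r$ satisfied
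$$|\zeta|\le Z:=4h+10/\sqrt n\le\delta.$$
The second term of (7) was thus in its quadratic region, and the update was
$$y\leftarrow y+\eta s-\eta\zeta=(1-\eta)y+\eta s+\eta\gamma\chi a_r.$$
Let $\bar s$ be the sample mean of the signs. The sequence $s-\bar s$ is periodic with zero sum over a period, so its sum over any interval is at most $2n$ in absolute value. Unrolling the recursion and summing by parts gives $|y|\le|\bar s|+2h+\delta h$. This proves the bound on $y$ in claim 1.

*The component $a$.* At each step, the second term of (7) adds $\eta\gamma\chi\zeta$ to $a_r$. Consider a completed epoch that started with $y=y_0$. The residual at example $i$ differs from $y_0+\eta P_i$ by at most $hZ+\delta h\le2\delta h$. Over this epoch, the second term of (7) therefore adds to $b_ra_r$ the amount
$$\eta\gamma\Big(\eta\sum_{i:r_i=r}\phi_iP_i+y_0b_r\sum_{i:r_i=r}\chi_i+E_r\Big),\qquad|E_r|\le\frac{4\delta hn}M. \tag{11}$$
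By (9) and $M\log n\le hn$, the middle term in the parentheses has absolute value at most
$$6Z\sqrt{\frac{n\log n}M}\le\frac{hn}M\cdot6\Big(4\sqrt h+\frac{10}{\sqrt{hn}}\Big)\le\frac{\delta hn}M.$$
By (10), the expression in parentheses lies between $hn/(400M)$ and $3hn/M$. Hence (11) lies in $[\eta,1200\eta]$.

Over part of an epoch, the contribution has absolute value at most
$$\eta\gamma\cdot\frac{2n}M\cdot Z=800\eta\Big(4+\frac{10}{h\sqrt n}\Big)\le\frac{\eta K}{100}.$$
Here we used that $K$ and $(Kh\sqrt n)^2=(\eta K^2)(hn)$ are large.

*The record $(x,a)$.* For a coordinate $l$ in the support of $c_\sigma$, let $\psi_l=(c_\sigma)_l\,(x,a)_l$. Coordinates outside this support remain zero. The linear term of (7) adds $\eta$ per epoch to each $\psi_l$ that belongs to $x$. The term $A$ subtracts between $0$ and $\eta/2$ per epoch from every $\psi_l$. Together with the estimates for $a$, this gives
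$$\psi_l\ge\eta\Big(\frac k2-\frac K{50}\Big),\qquad\|x\|_\infty\le\eta(k+1),\qquad\|a\|_\infty\le1300\eta K. \tag{12}$$
Since $M\le\varepsilon hn^2/K$, we obtain $\gamma\|a\|_\infty\le520000\,\varepsilon h\le\delta h$. This completes claim 1.

*The gradient of $A$ in early epochs.* If $k\le K/10$, then $\alpha$ was zero at all earlier steps, so $q=0$. For every $\sigma'\in\Sigma$, (12) gives
$$\langle v_{\sigma'},w\rangle\le\frac{\|x\|_1+\|a\|_1}{2n}\le\frac{\eta K}2\Big(\frac1{10}+\frac1K+\frac{1300M}n\Big)\le\frac{\eta K}{16}.$$
Thus $A_0(w)=0$ and $\nabla A(w)=0$.

*The gradient of $A$ in later epochs.* Suppose that $k>K/10$. Then $\psi_l\ge3\eta K/100$. Also $1/(2n)\le\eta K/100$, because $\tau$ is large. For every $\alpha\in[0,1]$ and $\sigma'\ne\sigma$, (6) and claim 2 give
$$\begin{aligned}\langle v_\sigma-v_{\sigma'},w-\alpha v_\sigma\rangle&=\frac1{2n}\sum_l(c_\sigma-c_{\sigma'})_l(c_\sigma)_l\Big(\psi_l-\frac\alpha{2n}\Big)-\mu(t+\alpha\mu)\big(1-\langle e_\sigma,e_{\sigma'}\rangle\big)\\&\ge\frac{d_0\eta K}{100n}-2\mu^2\tau=0.\end{aligned}$$
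So $\sigma$ attains the inner maximum in $A_0$ at each point $w-\alpha v_\sigma$. Take $\alpha$ to be the projection of
$$\frac{\langle v_\sigma,w\rangle-\eta K/16}{\|v_\sigma\|^2}$$
onto $[0,1]$. Then $\alpha v_\sigma\in\partial A_0(w-\alpha v_\sigma)$, and hence $\nabla A(w)=\alpha v_\sigma$.

Finally, if $k\ge K/2$, then $\psi_l-1/(2n)\ge0.22\,\eta K$ on at least $n$ coordinates and on the whole support of $c_\sigma$. Therefore
$$\langle v_\sigma,w-v_\sigma\rangle\ge0.11\,\eta K-2\mu^2\tau\ge0.1\,\eta K>\eta K/16,$$
which forces $\alpha=1$. This proves claim 3 and closes the induction.

**Step 5: The risk.** The coefficient $t$ never decreases, and it increases by $\mu h$ in each of the last $\lfloor K/2\rfloor$ epochs. The $q$-component of $\bar w$ is therefore $\bar te_\sigma$ with $\bar t\ge\mu\tau/10$.

A fresh index $j$ satisfies $\sigma_j=0$ with probability $1-n/N\ge0.99$. For such $j$, every point of $Q_j$ has inner product at most $\mu\tau/20$ with $e_\sigma$. Hence
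$$\operatorname{dist}(\bar te_\sigma,Q_j)\ge\frac{\mu\tau}{20}=\frac{\eta K}{20}\sqrt{\frac{d_0}{200}}.$$
Combining this with (8), the probability bound in Step 3, and $H(x)\ge\frac12\min\{1,x^2\}$ gives
$$\mathbb E\operatorname{ex}(\bar w)\gtrsim\min\{1,(\eta K)^2d_0\}\gtrsim\min\Big\{1,\frac\Xi{\log^2n}\Big\}.\qquad\square$$
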